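# Polylogarithmic Residual Complexity without Regularity for Solvable Tame Equations with Finitely Many Maximum Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast convergence of Levenberg-Marquardt methods is usually proved under nonsingularity or an error bound. We consider solvable equations with finitely many maximum functions whose $C^1$ pieces are tame, that is, locally definable in an o-minimal structure. No regularity, growth, convexity or isolation is assumed. We combine modified Levenberg-Marquardt steps with nested bisection. Given a sufficiently small radius $R$ and a point within distance $R$ of a solution, the method reaches residual $KR2^{-N}$ with at most $4N^c$ first-order evaluations, for every $N$. The constant $K$ depends only on the dimension and on first derivatives at the solution. The exponent $c$ is the number of unknowns. It drops to the corank when the gradients are Lipschitz and a maximal nonsingular block of active gradients is supplied. A global version needs no such inputs and reaches residual $\varepsilon$ in $\log^{O(1)}(1/\varepsilon)$ evaluations, with problem-dependent constants. Conversely, every deterministic method needs $\log^{1-o(1)}(1/\varepsilon)$ evaluations on some fixed tame scalar equation, along a sequence $\varepsilon\to0$. On a semialgebraic class in $n$ unknowns, the count $N^n$ is worst-case optimal among deterministic methods that use active pieces.

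## 1. Introduction

Complementarity problems, variational inequalities and Karush-Kuhn-Tucker systems lead to equations of the form

$$\max_{j\in J_i}f_{ij}(x)=0,\qquad i=1,\dots,m,\tag{1.1}$$

where the index sets $J_i$ are finite and the *pieces* $f_{ij}:\mathbb R^n\to\mathbb R$ are of class $C^1$. We allow $m\ne n$. Write $f_i=\max_j f_{ij}$, $H=(f_1,\dots,f_m)^T$ and $J_i(x)=\{j:f_{ij}(x)=f_i(x)\}$. Gao [2] based a Newton method on the set

$$\partial_\star H(x)=\{(\nabla f_{1j_1}(x),\dots,\nabla f_{mj_m}(x))^T: j_i\in J_i(x)\}.\tag{1.2}$$

Du and Gao [1] gave a Levenberg-Marquardt method in which every coordinate has its own damping term. They studied local linear convergence when all matrices in $\partial_\star H(x^\star)$ are nonsingular, and left global convergence open. In their test problem, however, these matrices are all zero and the solutions form a line. This raises the question of how fast (1.1) can be solved from first derivatives when nothing is known about the singularity.

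Existing fast rates restrict the singularity or the data. Superlinear convergence is known under Lipschitz error bounds [3, 4], piecewise error bounds [5], and sharpness with semismoothness [6]. General Łojasiewicz inequalities give sublinear rates [7]. Polylogarithmic complexity is known under quadratic growth with smooth substructure [8], and for smooth functions with fourth-order growth [9]. Higher derivatives give superlinear convergence under finite-order growth [10] and at isolated roots of polynomial systems [11]. First derivatives suffice at isolated corank-one roots of analytic systems [12].

We assume only that the pieces are tame (Definition 2.1). This covers analytic and semialgebraic pieces, as well as pieces involving logarithms, irrational powers and flat functions such as $e^{-1/t^2}$. Even a Hölder error bound may then fail. Define the *corank* of a solution by

$$c(x^\star)=\dim\bigcap_{V\in\partial_\star H(x^\star)}\ker V.\tag{1.3}$$

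We prove that residual $\varepsilon$ can be reached in $O(\log^n(1/\varepsilon))$ evaluations. If the gradients are locally Lipschitz and $c(x^\star)\ge1$, the exponent $n$ can be replaced by $c(x^\star)$. Near the solution the bound is explicit, and the higher-order nature of the singularity affects only the size of the neighborhood. We know of no earlier polylogarithmic bound for this class. We also prove that no deterministic method has R-order greater than one on the whole class.

Nested binary search is classical under convexity, nonexpansiveness or monotonicity [13–15]. The main new fact is that, near a given point, it satisfies on every tame Lipschitz function the error estimate that it satisfies on convex functions. The proof differentiates along definable curves, as in the proof that tame functions are semismooth [16]. Here the curves consist of entire search certificates.

Section 2 collects the tools. Section 3 gives the method and its convergence. Section 4 proves the lower bounds, and Section 5 treats two examples.

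## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm. An *evaluation* is the computation of the pieces and their gradients at one point. We refer to [18] for o-minimal structures on the real field.

**Definition 2.1.** Finitely many functions are *tame* if their restrictions to all closed balls are definable in one o-minimal structure. System (1.1) is tame if its pieces are.

**Proposition 2.2** (see [18]). *In an o-minimal structure the following hold.*

(I) *Derivatives of definable functions are definable.*

(II) *A definable family of nonempty sets $Z_\tau$ has a definable selection $\tau\mapsto z(\tau)\in Z_\tau$.*

(III) *A definable function on $(0,\tau_0)$ is $C^1$ on some interval $(0,\tau_1)$, and its derivative has constant sign there, possibly zero.*

A dot denotes differentiation with respect to $\tau$.

**Lemma 2.3.** *Let $\varphi$ and $\delta>0$ be definable on $(0,\tau_0)$ and tend to $0$ as $\tau\downarrow0$. Then, for small $\tau$:*

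(I) *$\varphi\ge0$ implies $\dot\varphi\ge0$, and $\varphi>0$ implies $\dot\varphi>0$;*

(II) *$|\varphi|\le\delta$ implies $|\dot\varphi|\le\dot\delta$;*

(III) *$\delta\dot\varphi=o(\dot\delta)$.*

*Proof.* Part (I) follows from Proposition 2.2(III). Applying it to $\delta\pm\varphi$ gives (II). The definable function $\delta|\dot\varphi|/\dot\delta$ has a limit in $[0,\infty]$. If this limit were positive, then $|\dot\varphi|\ge\kappa\dot\delta/\delta$ near $0$ for some $\kappa>0$. The left side is integrable at $0$ because $\varphi$ is monotone and bounded, while the right side is not. □

The next result is needed only for Theorem 4.1.

**Proposition 2.4** ([19, 20]). *Let $1\le M_0\le M_1\le\cdots$, let $(M_j/j!)$ be log-convex, and suppose that $\sum M_j/M_{j+1}=\infty$. If $A\in C^\infty[-2,2]$ satisfies $|A^{(j)}|\le M_j$ for all $j$, then $A|_{[-1,1]}$ and the unrestricted exponential function are definable in one o-minimal structure.*

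Indeed, the quasianalytic class of $(M_j)$ generates an o-minimal structure [19], and its Pfaffian closure is o-minimal [20].

**Definition 2.5.** A *reduction of order $c$* consists of a list $F=(F_1,\dots,F_{n-c})^T$ of pieces and a splitting of the coordinates $x=(y,z)\in\mathbb R^c\times\mathbb R^{n-c}$. It is *admissible* at a solution $x^\star$ if the listed pieces are active at $x^\star$, their gradients are Lipschitz near $x^\star$, and the partial Jacobian $F_z(x^\star)$ is nonsingular.

The empty list is always admissible and has order $n$. If the active pieces have locally Lipschitz gradients, a maximal independent set of their gradients gives an admissible reduction of order $c(x^\star)$.

For fixed $y$ and fixed real numbers $\lambda_i$, we use the step of [1] in the variable $z$:

$$\bigl(F_z^TF_z+\operatorname{diag}(\lambda_iF_i)\bigr)(z^+-z)=-F_z^TF.\tag{2.1}$$

**Lemma 2.6.** *For an admissible reduction there are $\rho_0>0$, $C\ge1$ and a $C$-Lipschitz map $\zeta$ on $\{|y-y^\star|\le\rho_0\}$ with $\zeta(y^\star)=z^\star$ and $F(y,\zeta(y))=0$. If $E=|z-\zeta(y)|\le\rho_0$, then (2.1) is well defined and*

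$$E/C\le|F(y,z)|\le CE,\qquad |z^+-\zeta(y)|\le CE^2.\tag{2.2}$$

*Proof.* Active pieces vanish at a solution. The implicit function theorem therefore gives $\zeta$ and the first two inequalities. The matrix $M$ in (2.1) has a bounded inverse near $x^\star$. As in [1, (3.10)],

$$M(z^+-\zeta)=F_z^T\bigl[F_z(z-\zeta)-F\bigr]+\operatorname{diag}(\lambda_iF_i)(z-\zeta).$$

Both terms are $O(E^2)$, uniformly in $y$. □

## 3. Nested Levenberg-Marquardt method and its convergence

The variable $z$ is updated by (2.1). Each coordinate of $y$ has its own step length, which is halved only after the later coordinates have been searched.

Suppose that $F_z(x)$ is nonsingular. For $V\in\partial_\star H(x)$ and $\|\eta\|=1$, define $(v,\mu)\in\mathbb R^c\times\mathbb R^{n-c}$ by

$$V^T\eta=\begin{pmatrix}v\\0\end{pmatrix}+F'(x)^T\mu.\tag{3.1}$$

For the empty reduction this says $v=V^T\eta$. Let $L_\star$ be the largest value of $|(v,\mu)|$ at $x=x^\star$, over all such $V$ and $\eta$. It depends only on first derivatives at $x^\star$.

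The method consists of recursive calls $W_i(y_1,\dots,y_i)$, each returning a vector in $\mathbb R^i$.

**Nested Levenberg-Marquardt Method**

*Step 1.* Choose a reduction of order $c\ge1$, a point $x_0=(y_0,z_0)$, a radius $R>0$ and an integer $N\ge1$. Put

$$\delta=2^{1-N}R,\qquad \alpha_i=y_{0,i}-R,\qquad \beta_i=y_{0,i}+R.$$

Set $z=z_0$ and call $W_0$. The value of $z$ is kept from one call to the next.

*Step 2 (the call $W_c(y)$).* Apply (2.1) until $|F(y,z)|\le\delta$, and record $x=(y,z)$. If $H(x)=0$, output $x$ and stop. Otherwise choose any $V\in\partial_\star H(x)$ and solve (3.1) with $\eta=H(x)/\|H(x)\|$. Return $v$, or any approximation $w$ with $|w-v|\le\delta$.

*Step 3 (the call $W_{i-1}(y')$, $1\le i\le c$).* Set $a=\alpha_i$ and $b=\beta_i$, and repeat the following $N$ times.

- Put $t=(a+b)/2$ and $w=W_i(y',t)$.
- If $w_i\le0$, set $a=t$ and $w^a=w$. Otherwise set $b=t$ and $w^b=w$.

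If both $w^a$ and $w^b$ have been defined, form their convex combination whose $i$th component is zero. Otherwise take the one that has been defined. Return the first $i-1$ components.

*Step 4.* Output a recorded point $\hat x$ of least residual $\|H\|$.

The two vectors combined in Step 3 may come from different local minimizers of the inner problem, at a distance much larger than $\delta$. Their combination need not be an approximate subgradient at any point, so the argument for convex functions does not apply. We study instead the information that remains at the end of a run.

A *certificate* consists of numbers $\delta>0$ and $\alpha_i\le y_i^\star\le\beta_i$, and a rooted tree whose leaves have depth $c$. A node of depth $i$ carries a position in $\mathbb R^i$ and a vector in $\mathbb R^i$. A node of depth $i-1$, with position $y'$ and vector $w$, satisfies one of the following conditions.

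(a) It has two children, with positions $(y',a)$, $(y',a+\delta)$ and vectors $w^a,w^b$. Moreover $(w,0)=\omega w^a+(1-\omega)w^b$ for some $\omega\in[0,1]$.

(b) It has one child, with position $(y',\alpha_i+\delta)$ and vector $(w,t)$, where $t>0$.

(c) It has one child, with position $(y',\beta_i-\delta)$ and vector $(w,t)$, where $t\le0$.

A leaf with position $y$ and vector $w$ also carries a point $x=(y,z)$ and a choice of active indices at $x$. We require that $F_z(x)$ is nonsingular, $H(x)\ne0$, $|F(x)|\le\delta$ and $|w-v|\le\delta$, with $v$ as in Step 2.

The *size* of the certificate is the maximum of $\delta$, the lengths $\beta_i-\alpha_i$, and the distances $|x-x^\star|$ at the leaves. The definition involves neither $N$ nor dyadic numbers. This is what makes the set of certificates definable.

**Lemma 3.1.** *Let (1.1) be tame, let the reduction be admissible at a solution $x^\star$, and let $L>L_\star$. Every certificate of sufficiently small size has a leaf with $\|H(x)\|\le nL\delta$.*

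*Proof.* Call a certificate bad if $\|H(x)\|>nL\delta$ at all its leaves. Suppose that bad certificates of arbitrarily small size exist. There are finitely many choices for the tree, the cases (a)–(c) and the active indices. Fix a choice that occurs for arbitrarily small sizes.

For small $\tau>0$, the bad certificates of this type and of size at most $\tau$ form a definable family of nonempty subsets of a fixed Euclidean space. By Proposition 2.2 we can select one for each $\tau$ so that all its entries are definable $C^1$ functions of $\tau$. All statements below are for sufficiently small $\tau$. Lemma 2.3(I), applied to $\delta$, $y_i^\star-\alpha_i$ and $\beta_i-y_i^\star$, gives

$$\dot\delta>0,\qquad \dot\alpha_i\le0\le\dot\beta_i.\tag{3.2}$$

Choose $L'$ with $L_\star<L'<L$. Since $J_i(x)\subset J_i(x^\star)$ near $x^\star$, continuity gives $|\mu|\le L'$ and $|w|\le L'$ at every leaf. Hence $|w|\le L'$ at every node.

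We claim that every node of depth $i$ satisfies

$$\sum_{k=1}^i w_k\dot y_k>iL'\dot\delta.\tag{3.3}$$

Consider first a leaf. The function $\|H(x)\|-nL\delta$ is positive and tends to $0$, so its derivative is positive. The selected indices are active along the whole curve, so the derivative of $H(x)$ is $V\dot x$. By (3.1) and Lemma 2.3(II),

$$nL\dot\delta<\eta^TV\dot x=v^T\dot y+\mu^T\frac{d}{d\tau}F(x)\le v^T\dot y+(n-c)L'\dot\delta.$$

Lemma 2.3(III), applied to $y_k-y_k^\star$, gives $(w-v)^T\dot y=o(\dot\delta)$. Since $L>L'$, inequality (3.3) follows for $i=c$.

Now assume (3.3) at depth $i$, and take a node of depth $i-1$. In case (a), add the inequalities of its children with weights $\omega$ and $1-\omega$:

$$w^T\dot y'+\omega w_i^a\dot a+(1-\omega)w_i^b(\dot a+\dot\delta)>iL'\dot\delta.$$

The coefficient of $\dot a$ is zero, and $(1-\omega)w_i^b\le L'$. Hence $w^T\dot y'>(i-1)L'\dot\delta$.

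In cases (b) and (c), the last term of the child's sum is $t(\dot\alpha_i+\dot\delta)$ or $t(\dot\beta_i-\dot\delta)$, respectively. By (3.2) and the sign of $t$, it is at most $L'\dot\delta$. The same conclusion follows.

This proves (3.3) at all depths. At the root it reads $0>0$, a contradiction. □

**Theorem 3.2.** *Let (1.1) be tame and let $x^\star$ be any solution. Take an admissible reduction of order $c\ge1$ and a number $L>L_\star$. There is $R_\star>0$ such that the following holds whenever $|x_0-x^\star|\le R\le R_\star$. For every $N\ge1$, the method is well defined, records at most $N^c$ points, and takes at most $3N^c$ steps (2.1). Its output satisfies*

$$\|H(\hat x)\|\le 2nLR\,2^{-N}.\tag{3.4}$$

*In particular it uses at most $4N^c$ evaluations, and at most $N^n$ with the empty reduction.*

*Proof.* We first control Step 2. For the empty reduction there is nothing to prove, and we put $C=1$. Otherwise consider the $k$th call of $W_c$ within one call of $W_{c-1}$. By induction on the calls, the preceding call of $W_c$, if there was one, ended at a point $(y^-,z)$ with $|z-\zeta(y^-)|\le C\delta$.

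For $k\ge2$ we have $|y-y^-|=2^{1-k}R$, and for $k=1$ we have $|y-y^-|\le2R$. In the very first call, $|z_0-\zeta(y)|\le R+2CR$. In all cases the initial error satisfies

$$E_0=|z-\zeta(y)|\le6CR\,2^{-k}.$$

Put $q=6C^2R$. For small $R_\star$, Lemma 2.6 applies, $q\le1$ and $q^2\le2R$. After $t$ steps, (2.2) gives

$$|F|\le CE_t\le(q2^{-k})^{2^t}.$$

This is at most $\delta$ once $t\ge1$ and $2^tk\ge N$. The number of steps within one call of $W_{c-1}$ is therefore at most

$$\sum_{k=1}^N\Bigl(1+\log_2\frac Nk\Bigr)=N+\log_2\frac{N^N}{N!}<3N.$$

There are at most $N^{c-1}$ such calls, which proves the counts. Also, every recorded point satisfies $|x-x^\star|\le3CR$.

If the method finds an exact zero, (3.4) is trivial. Otherwise start from $W_0$ and retain in each call only the subcalls that produced the final $w^a$ and $w^b$. Every final bracket has length $\delta$, so this gives a certificate of size at most $3CR$. For small $R_\star$, independent of $N$, Lemma 3.1 yields (3.4). □

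Next we remove the need to know a starting point, a radius or a reduction. Nonisolated solutions then lower the exponent.

**Theorem 3.3.** *There is one deterministic algorithm, using only evaluations, with the following properties for every solvable tame system (1.1). The implied constants depend on the system.*

(I) *It finds a point with $\|H\|\le\varepsilon$ within $O(\log^n(1/\varepsilon))$ evaluations.*

(II) *Suppose that the pieces have locally Lipschitz gradients, and that the solution set contains a $C^1$ manifold of dimension $d\ge0$ on which the corank is at most $c$. Then the bound is $O(\log^{c-d}(1/\varepsilon))$ if $c>d$, and $O(\log\log(1/\varepsilon))$ if $c=d$.*

*Proof.* A *job* consists of a possibly empty set of extra equations $x_k-q_k=0$ with $q_k$ rational, a reduction of the enlarged system, and rational data $x_0,R$. A job of positive order runs the method for $N=1,2,4,\dots$. A job of order zero iterates (2.1). A job that meets a singular linear system becomes idle.

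Enumerate the jobs. Let job $j$ make one evaluation at each time that is an odd multiple of $2^{j-1}$, and keep the best point found. Every job receives a fixed positive fraction of the time, so it suffices to exhibit one job with the stated bound. For (I), use the empty reduction and data satisfying Theorem 3.2. The costs for $N=1,2,4,\dots$ form a geometric sum.

For (II), choose a point of the manifold with the fewest active pieces. Nearby on the manifold the active sets are constant, and the active pieces vanish identically. The tangent spaces there lie in the common kernel in (1.3). Some $d$ coordinates form a chart, and we choose $x^\star$ in this chart with those coordinates rational.

Append the equations that fix these coordinates. Their gradients are independent on the tangent space, hence on the common kernel. The enlarged system thus has corank at most $c-d$ at $x^\star$, and its residual dominates $\|H\|$. Apply Theorem 3.2, or Lemma 2.6 if this corank is zero. □

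The argument extends beyond maximum functions.

**Theorem 3.4.** *Let $\theta:\mathbb R^n\to\mathbb R$ be tame and locally Lipschitz. Let $x^\star$ be any point, and let $L$ exceed a Euclidean Lipschitz constant of $\theta$ near $x^\star$. Run the method with the empty reduction and no stopping test, taking any Clarke subgradient of $\theta$ as $v$. There is $R_\star>0$ such that, for $|x_0-x^\star|\le R\le R_\star$ and every $N$, one of the $N^n$ recorded points satisfies*

$$\theta(x)\le\theta(x^\star)+2nLR\,2^{-N}.$$

*Consequently, if $\theta$ attains its infimum, a point with $\theta\le\min\theta+\varepsilon$ can be found from $O(\log^n(1/\varepsilon))$ values and subgradients, with a constant depending on $\theta$.*

*Proof.* The graph of $\partial\theta$ is definable near $x^\star$. By [21, Theorem 5.8], along any absolutely continuous curve the derivative of $\theta(x(\tau))$ equals $v^T\dot x$ for all $v\in\partial\theta(x(\tau))$, for almost every $\tau$. Replace $\|H\|$ by $\theta-\theta(x^\star)$ in Lemma 3.1, and let each leaf carry its subgradient. Then (3.3) holds for almost all small $\tau$, which suffices for the contradiction. The rest follows as in Theorems 3.2 and 3.3. □

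**Remark 3.5.** For analytic or semialgebraic pieces, the Łojasiewicz error bound turns (3.4) into a bound on the distance to the solution set. Distance $\varepsilon$ is then also reached in $O(\log^c(1/\varepsilon))$ evaluations. We give no estimate of $R_\star$. The constants in Theorem 3.3 include the cost of a global search and can be very large.

## 4. Lower bounds

In this section a deterministic method chooses each query from the earlier answers by an arbitrary rule. Its outputs count as queries.

The first result concerns a single fixed equation. Sikorski and Trojan [17] proved an asymptotic lower bound for locating zeros of $C^\infty$ functions. Here the error is the residual and the function must be tame. We obtain tameness by controlling derivatives on long ranges of orders, an idea behind the theorem of Mandelbrojt used in [19].

**Theorem 4.1.** *Consider a deterministic method for scalar equations that requests finitely many derivatives at each query $x_k$. There is a tame, strictly increasing $f\in C^2(\mathbb R)$, having a zero and of class $C^\infty$ elsewhere, such that for infinitely many $k$,*

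$$\min_{j\le k}|f(x_j)|\ge\exp(-k\log^2k).\tag{4.1}$$

*Proof.* Put $\sigma(u)=\operatorname{sign}(u)/\log(e+1/|u|)$ and $\sigma(0)=0$. Then $|\sigma|<1$ and $|u\sigma'(u)|\le\sigma(u)^2$. Let $\|A\|_r$ be the maximum of $|A^{(j)}|$ on $[-2,2]$ over $j\le r$. For $\xi\in\mathbb R$ and smooth $A$ with $\|A\|_2\le1/4$, define

$$X(u)=\xi+u\bigl(1+A(\sigma(u))\bigr),\qquad f=(X^{-1})^3.\tag{4.2}$$

The map $X$ is $C^1$ with $1/2\le X'\le3/2$. It is smooth for $u\ne0$, and $X''(u)=O(1/|u|)$ near $0$. Hence $f$ is $C^2$ and strictly increasing, with zero $\xi$.

We build $(\xi,A)$ during the run, starting from $(0,0)$ and keeping $A$ a polynomial. The construction has phases, each with a fixed order $r\ge2$.

*One query.* Suppose that the first $k$ queries have preimages $u_j=X^{-1}(x_j)$ with $|u_j|\ge e^{-s_k}$, where $s_0=1$. Fix a smooth $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. The function

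$$b(\sigma)=-\operatorname{sign}(\sigma)\,(e^{1/|\sigma|}-e)\,\chi(1/|\sigma|-s_k),\qquad b(0)=0,$$

is smooth, and $\|b\|_r<C_rs_k^{2r}e^{s_k}$ for a constant $C_r\ge1$. Moreover $1+u\,b(\sigma(u))=0$ near every $u_j$.

Polynomial approximation followed by a Hermite correction gives a polynomial $B$ with the same norm bound, and with the same jets as $b$ at the points $\sigma(u_j)$ up to the orders requested there. Replacing $(\xi,A)$ by $(\xi+t,A+tB)$ then preserves all earlier answers. Take

$$t=\bigl(8(k+1)^2C_rs_k^{2r}e^{s_k}\bigr)^{-1}.$$

Make the replacement if $|x_{k+1}-\xi|<t/2$, and then answer the query from (4.2). In either case $|x_{k+1}-\xi|\ge t/2$ afterwards, so $|u_{k+1}|\ge t/3$. Put $s_{k+1}=\log(3/t)$. The changes in $\xi$ and in $A$, the latter measured by $\|\cdot\|_r$, are at most $1/(8(k+1)^2)$. These numbers sum to less than $1/4$.

*The phases.* We have $s_k\ge k+1$. While $r$ is fixed, it follows that $s_{k+1}-s_k=O(\log s_k)$. This gives first $s_k=O(k^2)$ and then $s_k=O(k\log k)$. So phase $\nu$, of order $r_\nu$, reaches a new index $k$ with $3s_k\le k\log^2k$. We end it there, and (4.1) holds for this $k$.

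Take $r_1=2$. At the end of phase $\nu$, choose $D_\nu\ge D_{\nu-1}$, with $D_0=1$, such that all derivatives of the current polynomial $A$ are bounded by $D_\nu-1$ on $[-2,2]$. Then choose $r_{\nu+1}$ so large that

$$\sum_{r_\nu<j\le r_{\nu+1}}\frac1j\ge D_\nu.\tag{4.3}$$

*The limit.* The numbers $\xi$ converge, and the polynomials converge in $C^\infty[-2,2]$. The limit $(\xi,A)$ is consistent with all answers. It satisfies $\|A\|_2\le1/4$ and $|A^{(j)}|\le D_\nu$ for $j\le r_{\nu+1}$.

Set $a_1=a_2=1$, set $a_j=D_\nu$ for $r_\nu<j\le r_{\nu+1}$, and put $M_j=j!\,a_1\cdots a_j$. Then $|A^{(j)}|\le M_j$ and $(M_j/j!)$ is log-convex. By (4.3), $\sum M_{j-1}/M_j=\sum1/(ja_j)=\infty$. Proposition 2.4 shows that $f$ is tame. □

Thus at least $\log(1/\varepsilon)/(\log\log(1/\varepsilon))^2$ evaluations are needed along a sequence $\varepsilon\to0$, and the exponent in Theorem 3.2 is optimal for $c=1$. The theorem also excludes a method with local R-order greater than one, per evaluation, on all tame equations. Interleaving its runs from all rational starting points would contradict (4.1).

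The second result concerns the worst case on a fixed cube. Let $\mathcal T_n$ be the class of equations

$$H(x)=\max\{\phi_1(x),-\phi_1(x),\dots,\phi_n(x),-\phi_n(x)\}=0,\qquad x\in[0,1]^n,$$

with the following properties. Each $\phi_i$ is semialgebraic, is $C^1$, and depends only on $x_1,\dots,x_i$. On the cube, $|\nabla\phi_i|\le1$ and $\partial_i\phi_i>0$. Finally, $\phi_i<0$ when $x_i=0$, and $\phi_i>0$ when $x_i=1$. Each such equation has exactly one solution in the cube. Forcing independent inner searches, as we do below, is also the idea of the planar lower bound in [15].

**Theorem 4.2.** (I) *On every member of $\mathcal T_n$, the method with the empty reduction, the cube $[0,1]^n$ and $w=v$ reaches $H\le2^{-N}$ within $N^n$ evaluations.*

(II) *There is $\kappa_n>0$ such that, for all large $N$, every deterministic method needs at least $\kappa_nN^n$ queries to reach $H\le2^{-N}$ on some member of $\mathcal T_n$. Queries lie in the cube and may reveal the germs of all active pieces.*

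*Proof.* (I) Here $\delta=2^{-N}$. Suppose that $H>\delta$ at all recorded points. We show by downward induction that each call $W_i$ returns the first $i$ components of some $\pm\nabla\phi_j$, where $j\le i$ and $\pm\phi_j>\delta$ at its position. This is clear for $i=n$ and impossible for $i=0$.

Let $[a,b]$ be the final bracket of a call $W_{i-1}$, and regard $\phi_i$ as a function of $x_i$. If $b<1$, then $w_i^b>0$, so $\phi_i(b)>\delta$. Hence $\phi_i(a)>0$ and $a>0$. If $b=1$, then $a>0$ and $\phi_i(a)>-\delta$. In both cases $w^a$ is defined and comes from neither $\phi_i$ nor $-\phi_i$. So $w_i^a=0$, and the call returns the truncation of $w^a$, as required.

(II) Put $K=\lfloor N/(6n+4)\rfloor$ and

$$\rho=4^{-K},\qquad h_i=\rho^{3i},\qquad r_i=\rho^2h_i,\qquad \gamma=\rho^{3n+2}\ge2^{-N}.$$

Fix a nondecreasing semialgebraic $C^1$ function $S$ with $S(t)=\operatorname{sign}t$ for $|t|\ge1$. We use

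$$\phi_i=\gamma4^i\Bigl[S\Bigl(\frac{x_i-g_i(x_1,\dots,x_{i-1})}{\rho}\Bigr)+\frac{x_i}2\Bigr],\qquad g_i=\sum_\nu t_{i\nu}\psi_{i\nu},$$

with $t_{i\nu}\in[1/4,3/4]$. The $\psi_{i\nu}$ are finitely many tensor products of nonnegative $C^1$ piecewise cubic hat functions, supported on $\{|x'-h_i\nu|\le h_i\}$ for integer vectors $\nu$. They form a partition of unity near $[0,1]^{i-1}$. For $i=1$ there is one coefficient, with $\psi=1$.

We have $|\nabla g_i|=O(1/h_i)$ and $|\nabla\phi_i|=O(\rho)$, with constants depending only on $n$. So the equation belongs to $\mathcal T_n$ for large $K$. Write $H_i=\max_{j\le i}|\phi_j|$. Where $|x_i-g_i|>\rho$, the germ of $\phi_i$ is determined by the sign of $x_i-g_i$, and

$$|\phi_i|\ge2\gamma4^{i-1}>|\phi_j|\qquad(j<i).\tag{4.4}$$

Suppose that the method makes $T<(K/(2\cdot3^n))^n$ queries. The adversary keeps an interval of possible values for every coefficient, initially $[1/4,3/4]$. To *settle* a point $p=(p',p_i)$ at level $i$ means to shrink the intervals so that, at all points of $[0,1]^i$ in the box $B=\{|x-p|<r_i\}$, the germs of the active pieces of $H_i$ are determined and $H_i\ge2\gamma$. Each query is settled at level $n$ by the following recursion.

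At most $3^n$ functions $\psi_{i\nu}$ have supports meeting the projection of $B$. Call their intervals *nearby*. The possible values of $g_i(p')$ form an interval, of length $\ell$ say.

*Case 1: $\ell\ge8\rho$.* If $p_i$ is at most the midpoint of that interval, replace all nearby intervals by their upper quarters. Otherwise use their lower quarters. Then $|p_i-g_i(p')|\ge2\rho$, with a known sign. The function $x_i-g_i$ varies by $O(\rho^2)$ on $B$, so (4.4) settles $p$.

*Case 2: $\ell<8\rho$.* Call this a *hit*, and choose $\nu$ with $\psi_{i\nu}(p')\ge3^{-n}$. The hit is *new* if the interval of $\nu$ is not yet a point. Shrink all nearby intervals to points, which determines $\phi_i$ on $B$. For a new hit, settle $p'$ at level $i-1$; if $i=1$, the adversary fails.

If the hit is not new, the interval of $\nu$ was fixed by an earlier hit whose projection is within $3h_i$ of $p'$. Each level is called at most $T$ times. Tracing back, we find that $p'$ is within $3Th_i$ of the projection of a new hit. For large $K$,

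$$3Th_i+r_i<h_i/\rho=r_{i-1}.$$

So the projection of $B$ lies in a box already settled at level $i-1$. For both kinds of hit, the identity $H_i=\max\{H_{i-1},|\phi_i|\}$ shows that $p$ is settled.

It remains to exclude failure. At a new hit, the chosen interval has positive length less than $8\cdot3^n\rho$. For large $K$ it has therefore been quartered at least $K/2$ times. Different new hits use different intervals, and each call quarters at most $3^n$ intervals. Hence the number of new hits at a level is at most $2\cdot3^n/K$ times the number of calls at that level. Only new hits call the next level down. The number of new hits at level $1$ is thus at most $T(2\cdot3^n/K)^n<1$.

The adversary never fails. Any remaining choice of coefficients is consistent with all answers and has $H\ge2\gamma>2^{-N}$ at every query. □

**Remark 4.3.** In Theorem 4.2 the hard equation depends on $N$. We have not determined the best asymptotic exponent for fixed tame systems of corank $c\ge2$ with locally Lipschitz gradients. Theorem 3.2 shows that it is at most $c$.

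## 5. Examples

The following examples are worked analytically. We report no machine experiments.

**Example 5.1.** For an even integer $p\ge2$, consider

$$\max\{x_1^p/5,\;x_1^p\}=0,\qquad \max\{x_1^p/3,\;x_1^p\}=0,\qquad x\in\mathbb R^2.$$

With constant $\lambda_1,\lambda_2>0$, the exact iteration of [1] leaves $x_2$ fixed and sends $x_1=t>0$ to

$$t^+=t-\frac{2p\,t^{p-1}}{\lambda_1+2p^2t^{p-2}}.$$

For $p=2$ and $\lambda_1=0.01$ the ratio is $1-4/8.01=0.5006\ldots$, in agreement with Table 1 of [1]. For $p\ge4$ the increments of $t^{2-p}$ tend to $2p(p-2)/\lambda_1$. That iteration therefore needs on the order of $\varepsilon^{-(p-2)/p}$ steps to reach residual $\varepsilon$. Here $c=2$ and $d=1$, so Theorem 3.3 gives $O(\log(1/\varepsilon))$ evaluations for every $p$.

**Example 5.2.** Extend $e^{-1/t^2}$ by $0$ at $t=0$, and consider

$$\max\{(x_2-|x_1|^\pi)^4,\;e^{-1/x_1^2}\}=0,\qquad x_i-\sin(x_1x_{i-1})=0\quad(i=3,\dots,n).$$

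The system is tame and its only solution is the origin. On the curve where $x_2=|x_1|^\pi$ and the last $n-2$ equations hold, the residual is $e^{-1/x_1^2}$. Hence no Hölder error bound holds. The last $n-2$ equations give an admissible reduction of order $2$. Near the origin, Theorem 3.2 gives residual $2nLR2^{-N}$ with at most $4N^2$ evaluations, whatever the number of unknowns.
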